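# Finite termination of the Gross–Pflug pricing iteration by complementary slackness

Claude

*Autonomous unpublished manuscript*

**Abstract** Gross and Pflug compute the smallest acceptable strike price of an energy swing option by a Newton-type iteration. Each step raises the price to the first point at which a dual bound on the seller's acceptability reaches the required level. We give a short proof of their theorem that, from any starting value not above the optimal price and with a sufficiently small tolerance, the iteration stops at that price after finitely many steps. As in their work, the scenario tree is finite, the seller's problem has a finite value, the optimal price exists, and the buyer's response is unique at all but finitely many prices. The original proof rests on the piecewise linear structure of the seller's value function. Ours uses only the observation that, while the buyer's response stays the same, the support of the seller's multiplier cannot repeat. It applies to every choice of optimal multipliers.

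## 1 Introduction

### 1.1 The behavioral pricing problem

The buyer of a swing option decides, within agreed limits, how much energy to take at a fixed strike price $k$. A seller who changes $k$ therefore changes both the revenue per unit and the demand to be served. Let $\Phi(k)$ be the best risk-adjusted value, or *acceptability*, that the seller can reach after the buyer has responded to $k$. For a required level $\rho$, the behavioral pricing problem asks for

$$k^\star=\min\{k:\Phi(k)\ge\rho\}. \tag{1}$$

This is a bilevel program, with the seller at the upper level [UL] and the buyer at the lower level [LL]. Such models of swing options were developed in [3, 8]. The function $\Phi$ may jump, and the acceptable prices need not form an interval.

### 1.2 Earlier work

Gross and Pflug [7] solve (1) through a sequence of majorants of $\Phi$. Their main result, [7, Proposition 4], is finite termination at $k^\star$. Theirs is the only proof of it that we know; we have not seen the thesis [6] on which the article is based.

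That proof has three stages. A subgradient inequality provides the majorants. Parametric linear programming is then used to split the price axis into pieces on which $\Phi$ is linear and nondecreasing, and to argue that each majorant equals $\Phi$ on such a piece. Finally, each iteration is shown to discard a piece. The middle stage requires care at kinks, where a supporting line of intermediate slope touches the graph at a single point.

Two other lines of work are close. While the buyer's response is constant, the iteration is the Newton–Dinkelbach method [5]. Its finiteness is usually deduced from piecewise linearity and the monotonicity of successive slopes; see [4, Sect. 3], where arbitrary supergradients are allowed. Proving termination by showing that dual information cannot recur goes back at least to Benders [1], who counts extreme dual solutions. A version that counts faces of the dual polyhedron appears in [10, Appendix A.2]. Our count of supports is a form of this known device.

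### 1.3 Scientific contribution and structure of the article

We show that one complementary slackness identity can replace the whole parametric analysis of the seller's problem. The proof uses no continuity, concavity, monotonicity or piecewise linearity of $\Phi$, and no local exactness of the majorants. Apart from elementary facts on polytopes, its only input is linear programming duality.

The step we analyze is the first crossing of the level $\rho$ by the majorant, as in the proof in [7]. The search runs upwards from the current price, as in the pseudocode there. Both details matter, and the printed formulas need two small corrections to reflect them: the displayed recursion omits the restriction $k\ge k_i$, and the pseudocode overlooks crossings by a jump.

Section 2 states the model. Section 3 contains the algorithm and the proof. Section 4, which the proof does not need, gives an example showing that both corrections are necessary.

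## 2 The behavioral pricing problem for swing options

### 2.1 Preliminaries: trees and cash flows

We use the model of [7]. A finite tree carries a spot price $S_n$ at each node $n$, and $n-$ denotes the predecessor of $n$. Scenario $s$ has probability $p_s$, and $\mathcal N_s$ is the set of its nodes other than the root.

An exercise policy $y$ assigns an order $y_n$ to every non-terminal node, subject to

$$y^{(l)}\le y_n\le y^{(u)}\quad\text{for all }n,\qquad y^{(L)}\le\sum_{n\in\mathcal N_s}y_{n-}\le y^{(U)}\quad\text{for all }s.$$

These policies form a polytope $Y$, assumed nonempty. The seller's cash flow from the option is the vector $\zeta(k,y)$ with entries

$$\zeta_s(k,y)=\sum_{n\in\mathcal N_s}y_{n-}(k-S_n).$$

### 2.2 The buyer's problem

The buyer maximizes expected profit, so the set of optimal responses is the face

$$Y^\star(k)=\operatorname*{argmin}_{y\in Y}\;p^T\zeta(k,y)$$

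of $Y$. We call $k$ a *tie price* if this face has more than one point. A vertex $v$ of $Y$ is optimal exactly on

$$I_v=\{k:\ p^T\zeta(k,v)\le p^T\zeta(k,w)\text{ for all vertices }w\text{ of }Y\}.$$

These inequalities are affine in $k$. Hence the sets $I_v$ are finitely many closed intervals, possibly empty, and they cover $\mathbb R$.

### 2.3 The seller's problem

The seller chooses portfolio decisions $x$ with $Ax\le b$ and receives $\Pi x+\zeta(k,y)$. Acceptability is measured by the average value-at-risk at level $\alpha$, in its linear programming form [9]. For given $k$ and $y$, the seller thus solves

$$\max_{x,a,z}\Big\{a-\tfrac1\alpha\,p^Tz:\ a\mathbf 1-\Pi x-z\le\zeta(k,y),\ \ Ax\le b,\ \ -z\le0\Big\}.$$

Put $u=(x,a,z)$. Write the objective as $c^Tu$ and the constraints as $Mu\le h(k,y)$, where $h(k,y)=(\zeta(k,y),b,0)$. The matrix $M$ and the vector $c$ are fixed, and $h$ is affine in each of its two arguments separately.

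Following [7, Remark 4], a price is acceptable if some optimal response makes it so. Thus

$$\Phi(k)=\max_{u,y}\{c^Tu:\ Mu\le h(k,y),\ y\in Y^\star(k)\}. \tag{2}$$

We work in the setting of [7]:

**(A)** The value (2) is finite for every $k$, the minimum (1) exists, and there are only finitely many tie prices.

Other treatments of ties are covered in Remarks 1 and 2.

## 3 The Newton-type algorithm and its termination

### 3.1 Approximation of the [UL] acceptability

We use linear programming duality in the following form [2, Sect. 4.10]. Let $P$ be a polyhedron and $f$ a linear function. If the left-hand side below is finite, then

$$\max\{f(w):w\in P,\ Bw\le d\}=\min_{\mu\ge0}\ \sup_{w\in P}\big(f(w)+\mu^T(d-Bw)\big),$$

and both the maximum and the minimum are attained.

Apply this to (2), dualizing the constraints $Mu\le h(k,y)$. Since $u$ is free, the supremum is finite only when $M^T\mu=c$. Therefore

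$$\Phi(k)=\min_{\mu\ge0,\ M^T\mu=c}\ \ \max_{y\in Y^\star(k)}\mu^Th(k,y). \tag{3}$$

A minimizer in (3) is called a *multiplier at $k$*. Given a multiplier $\mu_i$ at $k_i$, define

$$\hat\Phi_i(k)=\max_{y\in Y^\star(k)}\mu_i^Th(k,y).$$

The constraints on $\mu$ in (3) do not involve $k$, so

$$\hat\Phi_i(k)\ge\Phi(k)\ \text{ for all }k,\qquad\hat\Phi_i(k_i)=\Phi(k_i). \tag{4}$$

This is the majorant of [7, Eq. (5)]. Indeed, let $\lambda_i$ be the part of $\mu_i$ that belongs to the scenario constraints. If the responses $y^\star(k)$ and $y^\star(k_i)$ are unique, then

$$\hat\Phi_i(k)=\Phi(k_i)+\lambda_i^T\big(\zeta(k,y^\star(k))-\zeta(k_i,y^\star(k_i))\big).$$

### 3.2 The algorithm

**Table 1** Newton-type algorithm for Problem (1)

> choose $k_1$ and a tolerance $err\ge0$; set $i=1$
>
> **while** $\rho-\Phi(k_i)>err$
>
> $\qquad$ choose a multiplier $\mu_i$ at $k_i$
>
> $\qquad$ set $k_{i+1}=\min K_i$, where $K_i=\{k\ge k_i:\hat\Phi_i(k)\ge\rho\}$
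>
> $\qquad$ increase $i$ by one
>
> **return** $k_i$

Each step is a finite computation. The maximum defining $\hat\Phi_i(k)$ is attained at a vertex of $Y$, so

$$K_i=\bigcup_v\ \{k\in I_v:\ k\ge k_i,\ \mu_i^Th(k,v)\ge\rho\}. \tag{5}$$

This is a finite union of closed intervals, bounded below. If it is nonempty, its minimum exists and is found by going through the intervals $I_v$ and solving one linear inequality on each. This scan is the inner loop of the algorithm. It requires no further solution of the [UL] problem.

### 3.3 Finite termination

**Proposition 1** *Assume* (A). *Let $k_1\le k^\star$, and let the multipliers be chosen by any rule that does not depend on $err$. For $err=0$, and for every sufficiently small $err>0$, the algorithm in Table 1 stops after finitely many steps and returns $k^\star$.*

*Proof* First let $err=0$. If $k_i\le k^\star$ and $\Phi(k_i)<\rho$, then (4) gives $k^\star\in K_i$ and $k_i\notin K_i$. Hence $k_{i+1}$ exists and $k_i<k_{i+1}\le k^\star$. By (1), the algorithm can therefore stop only at $k^\star$.

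Suppose that it never stops. The iterates increase strictly, and there are finitely many intervals $I_v$ and finitely many tie prices. So there is a vertex $v$ with $Y^\star(k_i)=\{v\}$ for all large $i$. Consider only these indices. The affine function $\ell_i(k)=\mu_i^Th(k,v)$ satisfies

$$\ell_i(k_i)=\Phi(k_i)<\rho\le\hat\Phi_i(k_{i+1})=\ell_i(k_{i+1}).$$

It is thus increasing, and $\ell_i(k_j)\ge\rho>\Phi(k_j)$ whenever $j>i$.

Let $u_j$ be optimal in (2) at $k_j$, with slack $\sigma_j=h(k_j,v)-Mu_j\ge0$. Since $M^T\mu_i=c$,

$$\mu_i^T\sigma_j=\ell_i(k_j)-\Phi(k_j)\quad\begin{cases}=0&\text{if }i=j,\\ >0&\text{if }i<j.\end{cases} \tag{6}$$

For $i<j$, some coordinate is therefore positive in both $\mu_i$ and $\sigma_j$, and that coordinate of $\mu_j$ must be zero. So infinitely many vectors $\mu_i$ have pairwise different supports. This is impossible, as they have finitely many coordinates.

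The algorithm thus stops at some $k_m=k^\star$. Every positive tolerance smaller than all of the positive numbers $\rho-\Phi(k_i)$, $i<m$, produces the same run. $\square$

**Remark 1** The formulas in [7, Sect. 3] are written for a single selected response $y^\star(k)$. To obtain that version, with an arbitrary selection at the tie prices, replace $Y^\star(k)$ by $\{y^\star(k)\}$ in (2), in (3) and in the definition of $\hat\Phi_i$, and assume (A) for the resulting $\Phi$. Then (4) still holds. The proof uses only two properties of the step, namely $k_{i+1}\in K_i$ and $k_{i+1}\le k^\star$. It therefore applies unchanged whenever the minima $\min K_i$ exist, as [7] presupposes.

In this version $K_i$ is still a finite union of intervals, but they need not be closed. If $K_i$ has no minimum, then $\inf K_i<k^\star$, and $k_{i+1}=\inf K_i+\epsilon$ has both properties for every sufficiently small $\epsilon>0$. The conclusion holds for such steps too.

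**Remark 2** In Remark 1, there may even be infinitely many tie prices, provided that the selected response is constant on each of finitely many intervals covering $\mathbb R$. These intervals then take the place of the $I_v$ in the proof. Such a selection always exists: order the vertices and take the first optimal one. The prices at which a given vertex is selected are described by weak and strict affine inequalities, so they form an interval.

**Remark 3** We used nothing about $M$, $c$ and $h$ beyond the properties stated before (2). Proposition 1 therefore also covers the polyhedral acceptability functionals and linear market depth constraints mentioned in [7, Remark 5], as long as (A) holds.

## 4 A numerical illustration

### 4.1 A model with two scenarios

Take one period and two equally likely spot prices, $0$ and $8$. The buyer orders $y\in[1,2]$. The seller's portfolio pays the fixed amounts $0$ and $9$ in the two scenarios. Let $\alpha=1/2$, so that acceptability is the smaller of the two total payoffs.

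The buyer orders $2$ for $k<4$ and $1$ for $k>4$, and $4$ is the only tie price. This gives the following values.

| Price | Payoff in scenario 1 | Payoff in scenario 2 | $\Phi(k)$ |
|---|---|---|---|
| $k<4$ | $2k$ | $2k-7$ | $2k-7$ |
| $k=4$ | $4y$ | $9-4y$ | $9/2$ |
| $k>4$ | $k$ | $k+1$ | $k$ |

For $k_i\ne4$, the vector $\lambda_i$ puts weight one on the scenario that is worse at $k_i$. The majorant $\hat\Phi_i$ is then the payoff in that scenario, maximized over $y$ at $k=4$.

### 4.2 The two details of the step

*The search must run upwards.* Let $\rho=6$, so that $k^\star=6$, and start at $k_1=3$. Table 1 produces $3,5,6$. However, the majorant formed at $5$ first reaches the level $6$ at $k=3$. Without the restriction $k\ge k_i$, the iterates would be $3,5,3,5,\dots$

*A crossing may be a jump.* Let $\rho=3$, so that $k^\star=4$, and again start at $k_1=3$. The majorant jumps over $\rho$ at $4$, and Table 1 returns $4$. The pseudocode in [7] instead solves an equation with the last response seen before the crossing [7, Eq. (7)]. Here that equation is $2k-7=3$. It gives the price $5$, which is acceptable but not minimal. Solving the inequalities in (5), each on its own interval, avoids this error.

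### 4.3 Conclusion

Under (A), weak duality keeps the iterates at or below the optimal price. Complementary slackness prevents a support from recurring while the buyer's response is fixed. These two facts prove the termination theorem of Gross and Pflug without any description of the shape of $\Phi$. Like the original argument, the proof gives no polynomial bound on the running time.
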